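# Relaxation of the spherical $p$-spin glass of finite size on polynomial time scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Langevin dynamics of spherical spin glasses with $N$ spins, started independently of the couplings, at times that grow as a power of $N$. Let $\kappa>0$ be a small absolute constant and let the temperature satisfy $N^{-\kappa}\le T\le1$. We prove that, with high probability, the correlation and response measured on one trajectory of one sample satisfy the time-discretized Cugliandolo–Kurchan equations, up to a polynomially small residual, until time $N^\kappa$. We then consider the pure model with $p\ge3$, with $T$ also below a small constant. Throughout the window $\log^7(1/T)\le t\le T^{-3/5}$, the energy density exceeds its threshold value by an amount of exact order $t^{-2/3}$, the number of unstable directions is of exact order $N/t$, and the system ages. For $T=N^{-\kappa}$ this window extends to a power of $N$. The case $T=0$ is not covered.

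## 1. Introduction and model

The mean-field theory of aging takes the number of spins to infinity first and the time to infinity afterwards. Simulations and algorithms work differently: the system is finite, and it is run for a time that grows with its size. One would like to know whether the theory still describes such a run.

For the spherical model with two-spin interactions the dynamics can be diagonalized. The excess energy of the infinite system at zero temperature decays as $3/(8t)$ [1]. Fyodorov, Perret and Schehr [2] found that this regime lasts until a time of order $N^{2/3}$, after which a few extreme eigenvalues take over (see also [3]). They asked what remains of this picture for $p>2$, where the landscape has exponentially many minima.

For $p>2$ the infinite system obeys the equations of Crisanti, Horner and Sommers and of Cugliandolo and Kurchan [4, 5], which we call the CK equations. They were proved on bounded time intervals by Ben Arous, Dembo and Guionnet [6], with a soft spherical constraint. Sellke [7] proved that the pure model reaches the threshold energy in the limit of large time and low temperature, with $N\to\infty$ taken first. Numerical solutions at zero temperature indicate an excess energy proportional to $t^{-2/3}$ [8, 9], and a heuristic explanation is given in [10].

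The usual proofs of self-averaging control the dependence of the trajectory on the disorder. This costs a factor exponential in $t$, and gives no information once $t\gg\log N$. Longer times have been reached when additional structure is available, for instance for message passing in spiked models [11], or for gradient descent near a locally stable minimum [12]. An aging trajectory has no such stability, since it always has many unstable directions [13].

In this paper we avoid both self-averaging and stability of the trajectory. We show that the CK equations are approximate identities between the *random* observables of a single run. We then extract the relaxation law by arguments that tolerate small errors in those equations.

Write the spins as $s=\sqrt N\,x$, with $x$ a unit vector in $\mathbb R^N$. The Hamiltonian is $H=-NF(x)$, where $F$ is the centered Gaussian polynomial with

$$
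\mathbb E\,F(x)F(y)=\frac{\xi(x\cdot y)}N,\qquad \xi(q)=\sum_{p=2}^{P}a_pq^p,\qquad a_p\ge0,\qquad \xi''(1)=1. \tag{1}
$$

The last condition fixes the units. The *pure* model is $\xi(q)=q^p/(p(p-1))$, and its threshold energy density is $-2/p$. For $p=2$ the coupling matrix belongs to the Gaussian Orthogonal Ensemble (GOE) and has limiting spectrum $[-2,2]$, as in [2].

Let $P_x=I-xx^\top$, and let $\zeta(t)$ be $\sqrt{2T/N}$ times a standard Brownian motion in $\mathbb R^N$, independent of $F$. The Langevin equation on the sphere is, in Itô form,

$$
dx=P_x\big(\nabla F(x)\,dt+d\zeta\big)-T'x\,dt,\qquad T'=T(1-1/N). \tag{2}
$$

The initial point is independent of $F$ and $\zeta$, for instance uniform on the sphere. We condition on it throughout. The energy density, Lagrange multiplier and correlation function are

$$
e(t)=-F(x(t)),\qquad z(t)=x(t)\cdot\nabla F(x(t))+T',\qquad C(t,t')=x(t)\cdot x(t').
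$$

None of these quantities is averaged.

## 2. Summary of the main results

Throughout, $\kappa>0$ is a sufficiently small absolute constant, and

$$
M=N^\kappa,\qquad h=N^{-1/3},\qquad \varepsilon=N^{-1/7},\qquad n=\lceil M/h\rceil,\qquad t_i=ih.
$$

Put $x_i=x(t_i)$, $z_i=z(t_i)$ and $\zeta_j=\zeta(t_{j+1})-\zeta(t_j)$. The correlation and response of a single run are

$$
C_{ij}=x_i\cdot x_j,\qquad R_{ij}=\frac{x_i\cdot\zeta_j}{2Th}\,\mathbf 1_{j<i}. \tag{3}
$$

By Gaussian integration by parts, the thermal average of $R_{ij}$ is the usual response at time $t_i$, averaged over perturbation times in $[t_j,t_{j+1}]$.

**Theorem 1.** *Fix $\xi$ as in (1). For $N$ large and $N^{-\kappa}\le T\le1$, the following holds with probability at least $1-e^{-N^\kappa/2}$. For all $0\le j\le i<n$,*

$$
\Big|\frac{C_{i+1,j}-C_{ij}}h+z_iC_{ij}-h\sum_l\big[\xi''(C_{il})R_{il}C_{lj}+\xi'(C_{il})R_{jl}\big]\Big|\le\varepsilon, \tag{4}
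$$

$$
R_{i+1,j}=(1-hz_i)R_{ij}+h^2\sum_l\xi''(C_{il})R_{il}R_{lj}+\delta_{ij}+E_{ij},\qquad \sum_{j\le i}|E_{ij}|\le\varepsilon. \tag{5}
$$

*Moreover, for all $i\le n$,*

$$
\Big|e(t_i)+h\sum_l\xi'(C_{il})R_{il}\Big|\le\varepsilon,\qquad
\Big|z_i-T-h\sum_l\big[\xi'(C_{il})+C_{il}\xi''(C_{il})\big]R_{il}\Big|\le\varepsilon. \tag{6}
$$

With $\varepsilon=0$ these are the CK equations with time step $h$. The theorem bounds their residual. It does not assert that $(C,R)$ stays close to their deterministic solution, and we will not need this.

For the pure model, let $\Delta e(t)=e(t)+2/p$ be the excess over the threshold. Let $\mathcal I(t)$ be the number of negative eigenvalues of the Hessian of $H$ on the sphere at time $t$.

**Theorem 2.** *Consider the pure model with $p\ge3$. There are $c,K,T_0>0$, depending only on $p$, such that for $N$ large and $N^{-\kappa}\le T\le T_0$ the following holds with probability at least $1-e^{-N^\kappa/2}$. For all times*

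$$
\log^7(1/T)\le t'\le t\le T^{-3/5}, \tag{7}
$$

*one has*

$$
c\,t^{-2/3}\le\Delta e(t)\le K\,t^{-2/3}, \tag{8}
$$

$$
c\,N/t\le\mathcal I(t)\le K\,N/t, \tag{9}
$$

$$
C(t,t')\ge1-K\,\frac{1+t-t'}{t'^{\,2/3}},\qquad |C(t,t')|\le K\Big(\frac{t'}t\Big)^{2/(3p)}. \tag{10}
$$

The case of most interest is $T=N^{-\kappa}$. The window (7) then contains all times between $\log^7N$ and $N^{3\kappa/5}$, and the thermal energy $T$ is negligible compared with $t^{-2/3}$. Thus, as for $p=2$, the finite system relaxes algebraically over a polynomially long period, through regions with $1\ll\mathcal I\ll N$ unstable directions. The exponent is $2/3$ for every $p\ge3$, instead of $1$.

The bounds (10) express aging. Within the window, a system of age $t'$ keeps its configuration for lags much smaller than $t'^{\,2/3}$, and forgets it when $t/t'$ is large.

The exponent comes from two separate estimates. If the excess energy is of order $d$, the system must dissipate energy at a rate of at least order $d^{5/2}$, since otherwise its response would grow too large. In the other direction, an excess energy $d$ requires a configuration built from at least order $1/d$ nested applications of the force. We show that the dynamics builds at most order $t^{2/3}$ such layers by time $t$.

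## 3. Dynamics at finite $N$

Constants $c,K$ depend only on $\xi$ and may change from line to line. We write

$$
\Xi_{ij}=\xi'(C_{ij}),\qquad k_{ij}=\xi''(C_{ij}).
$$

Both are at most $1$ in absolute value.

The notation $X\prec Y$, or $X=O_\prec(Y)$, means that $|X|\le M^\beta Y$ for all values of the indices, outside an event of probability $O(e^{-M})$. Here $\beta$ is a numerical constant independent of $\kappa$. For example, $1/T\prec1$ and $n\prec1/h$. Note also that $N^{-1/2}=h^{3/2}$. We use finitely many such estimates, and choose $\kappa$ small enough for all of them.

Three standard facts will be used.

* With probability at least $1-e^{-cN}$, $F$ and its first three derivatives are bounded by $K$ in operator norm on the unit ball. This is [7, Proposition 1.11], applied to each homogeneous part. We work on this event.
* A continuous martingale $m$ in a Euclidean space, started at zero, satisfies $\mathbb P(\sup|m|\ge r,\ \operatorname{tr}\langle m\rangle\le v)\le Ke^{-r^2/(4v)}$, with $K$ independent of the dimension [14].
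* For a standard Gaussian vector $\gamma$, a fixed matrix $B$ and $r\ge1$, one has $\mathbb P(|\gamma^\top B\gamma-\operatorname{tr}B|>r\|B\|_{\rm HS})\le2e^{-cr}$.

### 3.1. The dynamical equations for one sample

**The noise.** Let $f_i=\nabla F(x_i)$. Equation (2) can be written as

$$
dx=(\nabla F-zx)\,dt+d\zeta-x\,(x\cdot d\zeta).
$$

The martingale inequality gives $|x(t)-x_i|\prec h^{1/2}$ on $[t_i,t_{i+1}]$. It also gives $|\int_{t_j}^{t_i}x\,(x\cdot d\zeta)|^2\prec(t_i-t_j)/N$. Since the drift is Lipschitz,

$$
x_{i+1}=(1-hz_i)x_i+hf_i+\zeta_i+r_i,\qquad |r_i|\prec h^{3/2}. \tag{11}
$$

The increment $\zeta_j$ is Gaussian and independent of $F$ and of the past. Hence

$$
\zeta_i\cdot\zeta_j=2Th\,\delta_{ij}+O_\prec(h^{5/2}),\qquad\quad x_i\cdot\zeta_j\prec h^2\quad\text{for }j\ge i. \tag{12}
$$

The Gram matrix of the $\zeta_j$ is therefore $2Th\,I+O_\prec(h^{3/2})$ in operator norm, and its norm is at most $4Th$. It follows that, simultaneously for all vectors $v$,

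$$
\sum_j(v\cdot\zeta_j)^2\le4Th\,|v|^2,\qquad\text{and in particular}\qquad h\sum_jR_{ij}^2\le\frac1T. \tag{13}
$$

**Conditioning on the path.** Given the path, the couplings are Gaussian. This consequence of Girsanov's formula underlies [6, 15]. We use it here to produce a remainder whose conditional law is known exactly.

Write $F(x)=a(x)\cdot G$ and $\nabla F(x)=A(x)G$, where $G$ is the standard Gaussian vector of couplings. Differentiating (1) gives, with $q=x\cdot y$,

$$
A(x)A(y)^\top=\frac{\xi'(q)I+\xi''(q)\,yx^\top}{N},\qquad A(y)a(x)=\frac{\xi'(q)\,x}{N}. \tag{14}
$$

On the sphere, $|a(x)|$ and $\|A(x)\|$ are at most $KN^{-1/2}$. Also,

$$
\operatorname{tr}A(x)A(y)^\top=\xi'(q)+O(1/N),\qquad \|A(x)-A(y)\|_{\rm HS}\le K|x-y|.
$$

Let $Y(t)=\int_0^t\nabla F(x(u))\,du+\zeta(t)$ for $t\le t_n$. Since $dx=P_x\,dY-T'x\,dt$, the path $x$ is a function of $Y$ that does not involve $G$. For fixed $G$ the drift is bounded. The law of $Y$ therefore has density

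$$
\exp\Big(\frac N{2T}\int_0^{t_n}A(x)G\cdot dY-\frac N{4T}\int_0^{t_n}|A(x)G|^2dt\Big)
$$

with respect to the law of $\zeta$. Thus, given $Y$, the vector $G$ is Gaussian with inverse covariance $\Lambda$ and mean $\widehat G$, where

$$
\Lambda=I+\frac N{2T}\int_0^{t_n}A(x)^\top A(x)\,dt,\qquad \Lambda\widehat G=\frac N{2T}\int_0^{t_n}A(x)^\top dY.
$$

We may write $G=\widehat G+\Lambda^{-1/2}\gamma$, with $\gamma$ standard Gaussian and independent of $Y$. Multiplying by $\Lambda$ and substituting $dY=A(x)G\,dt+d\zeta$ yields the exact identity

$$
G=\frac N{2T}\int_0^{t_n}A(x)^\top d\zeta+\Lambda^{1/2}\gamma. \tag{15}
$$

Here $I\preceq\Lambda\preceq(1+Kt_n/T)I$. This bound is only linear in time, which is why polynomial times are accessible.

Put $A_i=A(x_i)$ and $y_i=A_i\Lambda^{1/2}\gamma$. We claim that

$$
y_i\cdot x_j\prec h^{3/2},\qquad y_i\cdot f_j=\Xi_{ij}+O_\prec(h^{3/2}),\qquad y_i\cdot\zeta_j=-h\,\Xi_{ij}+O_\prec(h^{3/2}). \tag{16}
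$$

For a vector $v$ determined by $Y$, the product $y_i\cdot v$ is conditionally a centered Gaussian, and $y_i\cdot v\prec N^{-1/2}|v|$. This proves the first estimate. For the other two, write

$$
f_j=\widehat f_j+A_j\Lambda^{-1/2}\gamma,\qquad \zeta_j=\widehat\zeta_j-h\bar A_j\Lambda^{-1/2}\gamma.
$$

Here $\bar A_j$ is the average of $A(x(t))$ over $[t_j,t_{j+1}]$, and $\widehat f_j,\widehat\zeta_j$ are determined by $Y$. Both have norm $\prec1$, since all other terms in these two equations do. Their products with $y_i$ are therefore $\prec N^{-1/2}$.

The remaining products are quadratic forms in $\gamma$. The matrix $\Lambda^{1/2}A_i^\top A_j\Lambda^{-1/2}$ has rank at most $N$ and norm $\prec1/N$, so its Hilbert–Schmidt norm is $\prec N^{-1/2}$. Its trace is $\Xi_{ij}+O(1/N)$. With $\bar A_j$ in place of $A_j$, the same norm bounds hold and the trace is $\Xi_{ij}+O_\prec(h^{1/2})$. This proves (16).

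**The cavity field.** Define

$$
\eta_i=f_i-h\sum_lk_{il}R_{il}x_l. \tag{17}
$$

By (13), $h\sum_l|R_{il}|\le\sqrt{t_n/T}\prec1$, so $|\eta_i|\prec1$.

Replace the integral in (15) by $\sum_jA_j^\top\zeta_j$. The difference is a martingale whose quadratic variation has trace $\prec h/N$, so its norm is $\prec\sqrt{h/N}$. Now apply $A_i$ to (15), use (14), and discard the terms $x_i\cdot\zeta_j$ with $j\ge i$ by (12). We obtain

$$
\eta_i=\frac1{2T}\sum_{j<n}\Xi_{ij}\zeta_j+y_i+O_\prec(h^{1/2}). \tag{18}
$$

Applying $a(x_i)^\top$ instead gives, in the same way,

$$
F(x_i)=h\sum_l\Xi_{il}R_{il}+O_\prec(h^{1/2}). \tag{19}
$$

Equation (18) has three consequences:

$$
\eta_i\cdot x_j=h\sum_l\Xi_{il}R_{jl}+O_\prec(h^{1/2}),\qquad \sum_j(\eta_i\cdot\zeta_j)^2\prec h^2,\qquad \eta_i\cdot\eta_j=\Xi_{ij}+O_\prec(h^{1/2}). \tag{20}
$$

The first follows directly from (12) and (16).

For the second, multiply (18) by $\zeta_j$. The first two terms give $h\Xi_{ij}$ and $-h\Xi_{ij}$, up to $O_\prec(h^{3/2})$, and the remainder is controlled by (13). By Cauchy–Schwarz we also get $\sum_j|\eta_i\cdot\zeta_j|\prec h^{1/2}$.

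For the third, multiply (18) by $\eta_j$. The first term is $\prec h^{1/2}$ by the bound just obtained. The second is $y_i\cdot\eta_j=\Xi_{ij}+O_\prec(h^{3/2})$, by (16) and (17).

**Proof of Theorem 1.** Equation (11) becomes

$$
x_{i+1}=(1-hz_i)x_i+h^2\sum_lk_{il}R_{il}x_l+w_i,\qquad w_i=h\eta_i+\zeta_i+r_i. \tag{21}
$$

Multiplying by $x_j/h$ and using (12) and (20) gives (4), with error $\prec h^{1/2}$. Equations (6) follow, with the same error, from (19) and from the product of (17) with $x_i$.

Multiplying (21) by $\zeta_j/(2Th)$ for $j\le i$ gives the recursion (5). The error $2Th\,E_{ij}$ is the sum of

$$
h\,\eta_i\cdot\zeta_j,\qquad \zeta_i\cdot\zeta_j-2Th\,\delta_{ij},\qquad r_i\cdot\zeta_j,\qquad h^2\sum_{l\le j}k_{il}R_{il}\,x_l\cdot\zeta_j,\qquad \delta_{ij}(1-hz_i)\,x_i\cdot\zeta_i.
$$

By (12), (13) and (20), the absolute values of each of these terms sum over $j$ to $O_\prec(h^{3/2})$. Hence $\sum_j|E_{ij}|\prec h^{1/2}$. Since $h^{1/2}=N^{-1/6}$, all errors are at most $\varepsilon$ when $\kappa$ is small. ∎

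We will also need one relation with no error term. It is available because the positive contribution of the thermal noise dominates all the errors. Let $Q$ solve the linear recursion

$$
Q_{i+1,j}=(1-hz_i)Q_{ij}+h^2\sum_lk_{il}R_{il}Q_{lj}+\delta_{ij},\qquad Q_{0j}=0.
$$

All matrices are indexed by $0,\dots,n$, with undefined entries set to zero. The matrix $Q$ is strictly lower triangular, and comparison with (5) shows that

$$
R=Q(I+E). \tag{22}
$$

**Lemma 3.** *Outside an event of probability $O(e^{-M})$, one has $C\succeq h^2Q\,\Xi\,Q^\top$.*

*Proof.* For $\alpha\in\mathbb R^n$, write $v=\sum_j\alpha_jw_j=v_1+v_2+v_3$, following the three terms of $w_j$ in (21). By (11), (12) and (20), uniformly over unit vectors $\alpha$,

$$
|v_1|^2=h^2\alpha^\top\Xi\alpha+O_\prec(h^{3/2}),\qquad |v_2|^2=2Th+O_\prec(h^{3/2}),
$$

$$
v_1\cdot v_2\prec h^{3/2},\qquad |v_1|+|v_2|\prec h^{1/2},\qquad |v_3|\prec h.
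$$

Since $R_{0l}=0$, we also have $w_j\cdot x_0\prec h^{3/2}$, and so $v\cdot x_0\prec h$. For any real $\sigma$ it follows that

$$
|\sigma x_0+v|^2\ge|v|^2-(v\cdot x_0)^2=h^2\alpha^\top\Xi\alpha+2Th+O_\prec(h^{3/2})\ge h^2\alpha^\top\Xi\alpha.
$$

The resulting inequality is homogeneous, so it holds for all $\alpha$. By (21), $x_i-\sum_jQ_{ij}w_j$ is a multiple of $x_0$. Thus $\sum_ib_ix_i$ has the form $\sigma x_0+v$ with $\alpha=Q^\top b$, which proves the lemma. ∎

### 3.2. Response function

From now on we work on the event where all the preceding estimates hold. For $4\varepsilon\le\lambda\le1$, define

$$
\theta_i=h\sum_{l<i}\big[(2-z_l)_++\lambda\big],\qquad \|X\|_\lambda=\max_i\ h\sum_j|X_{ij}|\,e^{\theta_j-\theta_i}. \tag{23}
$$

Let $R^0$ be the strictly lower triangular solution of (5) with $E=0$, using the same $z_i$ and $k_{il}$.

**Lemma 4.** *One has $\|Q\|_\lambda\le1-\sqrt\lambda/4$ and $\|R-R^0\|_\lambda\le\varepsilon/\lambda$.*

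*Proof.* Let $u_i$ be the weighted sum in (23) for row $i$ of $R$, and put $\bar u=1-\sqrt\lambda/2$. Suppose that $u_l\le\bar u$ for $l\le i$. Since $|k_{il}|\le1$ and $1-hz_i>0$, equation (5) gives

$$
\big(1+h(2-z_i)_++h\lambda\big)u_{i+1}\le(1-hz_i)\bar u+h\bar u^2+h(1+\varepsilon).
$$

This implies $u_{i+1}\le\bar u$, because $(1-\bar u)^2+\varepsilon\le\lambda/2\le\lambda\bar u$. Hence $\|R\|_\lambda\le\bar u$, and likewise $\|R^0\|_\lambda\le\bar u$. The matrix $E$ is lower triangular and $\theta$ is increasing, so (22) gives

$$
\|Q\|_\lambda\le\frac{\bar u}{1-\varepsilon}\le1-\frac{\sqrt\lambda}4.
$$

Now let $v_i$ be the weighted row sums of $R-R^0$, and put $\bar v=\varepsilon/\lambda$. If $v_l\le\bar v$ for $l\le i$, subtracting the two recursions gives

$$
\big(1+h(2-z_i)_++h\lambda\big)v_{i+1}\le(1-hz_i)\bar v+2h\bar v+h\varepsilon.
$$

Hence $v_{i+1}\le\bar v$. ∎

### 3.3. Lagrange multiplier and energy density: upper bound

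We now consider the pure model with $p\ge3$ and $T\le T_0$, where $T_0$ is small. Put

$$
\ell=\log(1/T),\qquad D(t)=p\,\Delta e(t),\qquad g(t)=|P_{x(t)}\nabla F(x(t))|.
$$

By homogeneity of $F$, the Lagrange multiplier is $z=2-D+T'$.

In Itô's formula for $F(x(t))$ the drift is $g^2+O(T)$, and the martingale is $\prec N^{-1/2}$. Therefore, for $0\le t'\le t\le M$,

$$
\Big|D(t')-D(t)-p\int_{t'}^tg^2\Big|\le K_0T(1+t-t'), \tag{24}
$$

with a constant $K_0\ge1$.

Next, integrate (2) between two grid times with lag $\tau=t_i-t_j\in[0,1/T]$. The Gram matrix bound gives $|\zeta(t_i)-\zeta(t_j)|^2\le4T\tau$, and the radial part of the noise was estimated before (11). Cauchy–Schwarz then yields

$$
1-C_{ij}\le K\Big(\tau\int_{t_j}^{t_i}g^2+T\tau\Big). \tag{25}
$$

The main step is a lower bound on the dissipation.

**Lemma 5.** *Let $T^{2/5}\le d\le2$ and $L=16\ell/d$. Suppose that $d\le D\le3d$ on an interval $J\subset[0,M]$ of length at least $4L$. Then*

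$$
\Gamma:=T+\frac1{|J|}\int_Jg^2\ \ge\ c_1\min\big(d^{5/2},\,d^2/\ell^2\big),
$$

*where $c_1>0$ depends only on $p$.*

*Proof.* We may assume $\Gamma L^2\le c_0$ for a small constant $c_0$, since otherwise the conclusion holds.

Let $n_0=\lfloor L/h\rfloor$, and consider the windows $[t_\nu,t_{\nu+n_0}]$ contained in $J$. There are at least $|J|/(2h)$ of them. For $0\le j<i\le n_0$ and $\tau=(i-j)h$, the average over $\nu$ of $\int_{t_{\nu+j}}^{t_{\nu+i}}g^2$ is therefore at most $2\tau\Gamma$.

Call a window *good* if the integral of $g^2$ over it is at most $4L\Gamma$. At least half of the windows are good. Write $\langle\cdot\rangle$ for the average over them. By (25), all correlations within a good window are at least $1/2$, provided $c_0$ is small. In such a window $k=C^{p-2}$ is positive and $-\log k\le K(1-C)$. Using (25) again, with $T\tau\le T+T\tau^2$, we find

$$
\big\langle-\log k_{\nu+i,\nu+j}\big\rangle\le K_*(\Gamma\tau^2+T) \tag{26}
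$$

for a constant $K_*$. Also $z\le\bar z:=2-d+T$ on $J$.

We compare the response with the solution of the stationary recursion

$$
\bar R_{l+1}=(1-h\bar z)\bar R_l+h^2\sum_{0<j<l}\bar k_j\bar R_j\bar R_{l-j}+\delta_{l0},\qquad \bar R_0=0,\qquad \bar k_j=e^{-K_*(\Gamma j^2h^2+T)}. \tag{27}
$$

The entry $R^0_{\nu+n_0,\nu+j}$ is a polynomial in the variables $1-hz$ and $k$ of its window. The coefficients are nonnegative and independent of $\nu$. (This is the discrete form of the expansion used by Guionnet and Mazza [16].) Apply the inequality of arithmetic and geometric means to each monomial and use (26). This gives

$$
\big\langle R^0_{\nu+n_0,\nu+j}\big\rangle\ge\bar R_{n_0-j}.
$$

Now use Lemma 4 with $\lambda=d/2$. Across a window, $\theta$ increases by at most $\frac72dL=56\ell$. Together with (13), this yields

$$
B:=h\sum_{l=1}^{n_0}\bar R_l\le\sqrt{L/T}+\frac{2\varepsilon}d\,T^{-56}\le\frac1T \tag{28}
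$$

for $\kappa$ and $T_0$ small. In Appendix A we show that (27) and (28) imply

$$
d\le K\sqrt\Gamma\,\big(d^{-1/4}+\ell\big). \tag{29}
$$

This is the required bound on $\Gamma$. ∎

To integrate this estimate, put $\Theta(d)=K_1(d^{-3/2}+\ell^2/d)$. Choose $K_1$ so large that, for $d\le2$, we have $\Theta\ge4L\ge1$ and $3d/\Theta<c_1\min(d^{5/2},d^2/\ell^2)$. Then choose $K_2\ge1$ so large, and $T_0$ so small, that

$$
K_0T\big(1+\Theta(d)\big)\le d\qquad\text{whenever }K_2T^{2/5}\le d\le2.
$$

Take such a $d$. Suppose that $D(u)\le2d$ and that $D>d$ throughout $J=[u,u+\Theta(d)]\subset[0,M]$. By (24), $D\le3d$ on $J$ and $\Gamma\le3d/\Theta$, which contradicts Lemma 5. So $D$ falls from $2d$ to $d$ within time $\Theta(d)$.

By (6), $D(0)\le4$. Iterating over $d=2,1,\frac12,\dots$ shows that each admissible level $d$ is reached by time $2\Theta(d)$, as long as this time is at most $M$. At any later time $t\le M$, (24) gives $D(t)\le d+K_0T(1+t)$.

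For $1\le t\le T^{-3/5}$, both $Tt$ and $T^{2/5}$ are at most $t^{-2/3}$. Take a dyadic $d$ comparable to a large multiple of $t^{-2/3}+\ell^2/t$. Then $d\ge K_2T^{2/5}$ and $2\Theta(d)\le t$. If this $d$ exceeds $2$, use instead the trivial bound $D\le K$. In either case,

$$
D(t)\le K\big(t^{-2/3}+\ell^2/t\big),\qquad 1\le t\le T^{-3/5}. \tag{30}
$$

This proves the upper bound in (8).

### 3.4. Energy density: lower bound

We split the correlation into layers according to the number of nested applications of the force. The construction is related to the tree expansions of iterative algorithms [17] and to the orthogonal increments used in [18, 19], where the integral $\int_0^1\sqrt{\xi''}$ appears. What we need is the loss caused by having few layers.

With $\xi'$ applied entrywise, set $C^{(0)}=0$ and

$$
C^{(m+1)}=C-h^2Q\big[\xi'(C)-\xi'(C^{(m)})\big]Q^\top. \tag{31}
$$

Lemma 3 says that $C^{(1)}\succeq0$. By the Schur product theorem, $0\preceq X\preceq X'$ implies $\xi'(X)\preceq\xi'(X')$. Induction then gives

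$$
0=C^{(0)}\preceq C^{(1)}\preceq C^{(2)}\preceq\dots\preceq C.
$$

Since $Q$ is strictly lower triangular, $C^{(m)}=C$ for $m>n$. The number $q_m(i)=C^{(m)}_{ii}$ is the weight of the first $m$ layers at time $t_i$. It increases from $0$ to $1$ with $m$.

**A low energy requires many layers.** Fix $i$ and write $q_m=q_m(i)$. Let $V_m=\xi'(C^{(m+1)})-\xi'(C^{(m)})\succeq0$. Then

$$
\sum_mV_m=\Xi,\qquad h^2QV_mQ^\top=C^{(m+2)}-C^{(m+1)}.
$$

Cauchy–Schwarz for the form $V_m$ gives

$$
h(Q\Xi)_{ii}\le\sum_{m\ge0}\sqrt{(q_{m+2}-q_{m+1})\big(\xi'(q_{m+1})-\xi'(q_m)\big)}.
$$

Let $\varphi=\sqrt{\xi''}$, which is nondecreasing on $[0,1]$. Then $\xi'(q_{m+1})-\xi'(q_m)\le\varphi(q_{m+1})\int_{q_m}^{q_{m+1}}\varphi$. So the $m$th term is at most

$$
\tfrac12\varphi(q_{m+1})(q_{m+2}-q_{m+1})+\tfrac12\int_{q_m}^{q_{m+1}}\varphi .
$$

By (6), (13) and (22), $F(x_i)$ differs from $h(Q\Xi)_{ii}$ by at most $KM\varepsilon\le N^{-1/8}$. Summing over $m$, we obtain

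$$
F(x_i)\le\int_0^1\varphi-\frac12\sum_{m\ge0}\int_{q_m}^{q_{m+1}}\big(\varphi(q)-\varphi(q_m)\big)\,dq+N^{-1/8}. \tag{32}
$$

This argument applies to every $\xi$ and $T$ of Theorem 1. It shows in passing that, until time $N^\kappa$, the dynamics does not pass the algorithmic threshold $e=-\int_0^1\sqrt{\xi''}$ of [18, 20] by more than $2N^{-1/8}$.

In the pure model, $\varphi(q)=q^{(p-2)/2}$ and $\int_0^1\varphi=2/p$. For $p\ge3$ and $0\le a\le b$,

$$
\int_a^b\big(\varphi(q)-\varphi(a)\big)\,dq\ge c\,\big(b^{p/4}-a^{p/4}\big)^2.
$$

Indeed, by homogeneity we may take $b=1$. Both sides are then continuous, positive for $a<1$, and vanish to exactly second order at $a=1$. Applying Cauchy–Schwarz to the first $m$ terms of (32) gives

$$
\Delta e(t_i)+N^{-1/8}\ge c\,\frac{q_m(i)^{p/2}}m\qquad\text{for every }m\ge1. \tag{33}
$$

**The dynamics builds few layers.** Put $\omega_m(i)=\sqrt{1-q_m(i)}$. The matrix in brackets in (31) is positive semidefinite. Its $j$th diagonal entry is at most $\omega_m(j)^2$, because $\xi''\le1$ on $[0,1]$. Hence

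$$
\omega_{m+1}(i)\le h\sum_j|Q_{ij}|\,\omega_m(j).
$$

Since $\omega_0(j)=1\le e^{\theta_j}$, Lemma 4 gives $\omega_m(i)\le\exp(\theta_i-m\sqrt\lambda/4)$.

Let $t$ lie in the window (7), let $t_i\le t<t_{i+1}$, and choose $\lambda=t^{-2/3}$. We have $(2-z)_+\le D_+$ and $t\ge\ell^7$. So (30) yields

$$
\theta_i\le K\big(t^{1/3}+\ell^2\log t\big)\le Kt^{1/3}.
$$

For a large enough constant $K_3$, we conclude that

$$
\omega_m(i)\le e^{-t^{1/3}}\qquad\text{for }m=\lceil K_3t^{2/3}\rceil. \tag{34}
$$

For this $m$ we have $q_m(i)\ge1/2$, and (33) gives $\Delta e(t_i)\ge ct^{-2/3}-N^{-1/8}$. Both $N^{-1/8}$ and $|e(t)-e(t_i)|\prec h^{1/2}$ are negligible compared with $t^{-2/3}\ge1/M$. This completes the proof of (8). The estimate (9) follows from (8) and a uniform semicircle law, as shown in Appendix B.

### 3.5. Correlation function

Let $t'\le t$ lie in the window (7), and let $t_j$ and $t_i$ be the last grid times not exceeding them. Then $C(t,t')=C_{ij}+O_\prec(h^{1/2})$, and this error can be absorbed in both bounds of (10).

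By (8) and (24), $\int_{t_j}^{t_i}g^2\le Kt'^{\,-2/3}$. Since also $T\le t'^{\,-2/3}$, the first bound in (10) follows from (25).

For the second bound, both $C^{(m)}$ and $C-C^{(m)}$ are positive semidefinite, with diagonal entries at most $1$. Therefore

$$
|C_{ij}|\le\sqrt{q_m(i)}+\omega_m(j).
$$

Take $m=\lceil K_3t'^{\,2/3}\rceil$. By (34) at time $t'$,

$$
\omega_m(j)\le e^{-t'^{1/3}}\le T\le t'/t.
$$

By (33) and (30) at time $t_i$, we have $q_m(i)^{p/2}\le K(t'/t)^{2/3}$. Together these give $|C_{ij}|\le K(t'/t)^{2/(3p)}$. In words, the earlier configuration lives in layers that carry little of the weight of the later one. This completes the proof of Theorem 2. ∎

## 4. Conclusion

At temperatures $N^{-\kappa}\le T\le1$, one trajectory of a finite spherical spin glass satisfies the mean-field equations with a small residual for a polynomially long time. For the pure model with $p\ge3$ at low temperature, this is enough to determine the excess energy and the number of unstable directions up to constants, throughout the window (7). The algebraic regime described in [2] for $p=2$ thus has a counterpart at finite size for $p>2$, with a different exponent.

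Two limitations remain. First, the thermal noise is used in an essential way, both in the bound (13) and in Lemma 3. The proof therefore does not reach $T=0$. Second, $\kappa$ is small, and we have not located the end of the algebraic regime.

The estimate (9) suggests where that end should be. For $p=2$ the number of unstable directions is of order $Nt^{-3/2}$, which becomes of order one precisely at the crossover time $N^{2/3}$ of [2]. The same criterion applied to $N/t$ leads us to conjecture that, for every $p\ge3$, the zero temperature crossover time is of order $N$.

## Appendix A. The stationary response equation

We prove (29). For $d/4\le\lambda\le d/2$, define the truncated Laplace transforms

$$
\rho(\lambda)=h\sum_{l=1}^{n_0}\bar R_le^{-\lambda lh},\qquad \sigma(\lambda)=h\sum_{l=1}^{n_0}\bar k_l\bar R_le^{-\lambda lh}.
$$

The function $\rho$ is positive, strictly decreasing, and at most $B\le1/T$. The inequality $e^{-u}\ge1-u$ gives

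$$
\sigma\ge(1-K_*T)\rho-K_*\Gamma\rho''.
$$

Since $\bar z\ge0$, summing (27) shows that $\bar R_{n_0}\le1+B^2$. Now multiply (27) by $e^{-\lambda lh}$ and sum over $0\le l<n_0$. The terms of $\sigma\rho$ missing from the resulting convolution have total lag at least $n_0$. Hence

$$
\Big(\frac{e^{\lambda h}-1}h+\bar z\Big)\rho\ge1+\sigma\rho-(1+2B^2)e^{-\lambda n_0h}.
$$

By the choice of $L$, $e^{-\lambda n_0h}\le2T^4$, so the last term is at most $T$. Since $h\le T$, the bracket on the left is at most $2-d/2+2T$. Divide by $\rho$, and use that $T/d\le T^{3/5}$ is small. We get

$$
K_*\Gamma\rho''\ge\frac12\Big(\rho+\frac1\rho-2\Big)+\frac d4.
$$

Set $y(u)=\rho(d/2-u)-1$ for $0\le u\le d/4$. This function takes values in $(-1,1/T-1]$, has $y'>0$, and satisfies

$$
K\Gamma y''\ge d+\min(y^2,|y|).
$$

Multiply by $y'$ and integrate. On at least half of any interval of length $v$ one has $|y|\ge v/4$. Thus, with $v=y(u)-y(0)$,

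$$
K\Gamma\,y'(u)^2\ge d\cdot v+\min(v^3,v^2).
$$

Separating variables gives

$$
\frac d4\le K\sqrt\Gamma\int_0^{1/T}\frac{\mathrm dv}{\sqrt{d\cdot v+\min(v^3,v^2)}}\le K\sqrt\Gamma\,\big(d^{-1/4}+\ell\big),
$$

which is (29).

## Appendix B. The number of unstable directions

Let $W(x)=P_x\nabla^2F(x)P_x$. For fixed $x$, its restriction to $x^\perp$ is a GOE matrix of size $N-1$ with off-diagonal variance $1/N$. In the pure model, the Hessian of $-F$ on the sphere is $pF(x)I-W(x)$ on $x^\perp$. So $\mathcal I(t)$ counts the eigenvalues of this restriction that exceed $2-D(t)$. By (8), this level lies in $[1,2]$ when $T_0$ is small.

Let $\psi_a$ be the continuous function that rises linearly from $0$ to $1$ on $[a,a+N^{-1/6}]$ and is constant on either side. Take $a\in N^{-1/6}\mathbb Z\cap[0,3]$.

The mean of $N^{-1}\operatorname{tr}\psi_a(W(x))$ is within $O(N^{-1/4})$ of its semicircle value. This follows from Bai's bound $O(N^{-1/4})$ on the Kolmogorov distance between the expected spectral distribution of a Wigner matrix and the semicircle law [21].

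The same statistic is a $KN^{-5/6}$-Lipschitz function of independent standard Gaussians. It therefore deviates from its mean by more than $N^{-1/6}$ with probability at most $2e^{-cN^{4/3}}$. As in [18], this permits a union bound over $a$ and over a $1/N$-net of the sphere, which has at most $e^{KN\log N}$ points. The estimate extends to the whole sphere because $W$ is $K$-Lipschitz in operator norm.

Bounding the indicator of a half-line between two of the functions $\psi_a$, we obtain

$$
\frac{\mathcal I(t)}N=\int_{2-D(t)}^2\frac{\sqrt{4-u^2}}{2\pi}\,du+O(N^{-1/6}).
$$

The integral is of order $D(t)^{3/2}$, which is of order $1/t$ by (8). The error is negligible because $t\le N^\kappa$. This proves (9).

## References

[1] L. F. Cugliandolo and D. S. Dean, *J. Phys. A* **28**, 4213 (1995).

[2] Y. V. Fyodorov, A. Perret and G. Schehr, *Large time zero temperature dynamics of the spherical $p=2$-spin glass model of finite size*, arXiv:1507.08520.

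[3] D. Barbier, P. H. de Freitas Pimenta, L. F. Cugliandolo and D. A. Stariolo, arXiv:2103.12654.

[4] A. Crisanti, H. Horner and H.-J. Sommers, *Z. Phys. B* **92**, 257 (1993).

[5] L. F. Cugliandolo and J. Kurchan, *Phys. Rev. Lett.* **71**, 173 (1993).

[6] G. Ben Arous, A. Dembo and A. Guionnet, *Probab. Theory Relat. Fields* **136**, 619 (2006).

[7] M. Sellke, *Commun. Pure Appl. Math.* **77**, 4065 (2024); arXiv:2305.07956.

[8] G. Folena, S. Franz and F. Ricci-Tersenghi, *Phys. Rev. X* **10**, 031045 (2020).

[9] G. Folena and F. Zamponi, *SciPost Phys.* **15**, 109 (2023).

[10] G. Folena, A. Manacorda and F. Zamponi, *Introduction to the dynamics of disordered systems: equilibrium and gradient descent*, arXiv:2202.02413.

[11] G. Li and Y. Wei, *A non-asymptotic framework for approximate message passing in spiked models*, arXiv:2208.03313.

[12] *A frozen Gaussian comparison for high-dimensional training dynamics*, arXiv:2612.20275.

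[13] J. Kurchan and L. Laloux, *J. Phys. A* **29**, 1929 (1996).

[14] O. Kallenberg and R. Sztencel, *Probab. Theory Relat. Fields* **88**, 215 (1991).

[15] G. Ben Arous and A. Guionnet, *Probab. Theory Relat. Fields* **102**, 455 (1995).

[16] A. Guionnet and C. Mazza, *Probab. Theory Relat. Fields* **131**, 493 (2005).

[17] C. Jones and L. Pesenti, *Fourier analysis of iterative algorithms*, arXiv:2404.07881.

[18] E. Subag, *Commun. Pure Appl. Math.* **74**, 1021 (2021).

[19] A. El Alaoui, A. Montanari and M. Sellke, *Ann. Probab.* **49**, 2922 (2021).

[20] B. Huang and M. Sellke, *Commun. Pure Appl. Math.* **78**, 60 (2025).

[21] Z. D. Bai, *Ann. Probab.* **21**, 625 (1993).
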